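# Two-Phase Greedy Is Optimal for Closed-Loop Adaptive Submodular Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive submodular meta-learning, $l$ items are selected before the task is known and $k-l$ items after it arrives. Tang and Yuan proved that a two-phase greedy policy is a $1/2$-approximation for monotone tasks. We show that its worst-case ratio is
$$\alpha=1-2^{-l/k}\,e^{-(k-l)/k},$$
up to an additive $1/k$. Our main result concerns the closed-loop version of the problem, where each of the first $l$ selections may use the states observed so far. Two-phase greedy still achieves $\alpha$ there, and any constant improvement is NP-hard for every fixed $l/k\in(0,1)$. The threshold therefore lies strictly below $1-1/e$, although it equals $1-1/e$ at both $l=0$ and $l=k$. Under a standard assumption from parameterized complexity, a single personalized item already lowers it to $1/2$. If each of $m$ tasks has its own prior, the threshold is $1-e^{-(k-l+l/m)/k}$.

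## 1. Introduction

Submodular meta-learning (Adibi et al. 2020) divides a budget of $k$ items between a shared initial set of size $l$ and a task-specific completion of size $r=k-l$. Tang and Yuan (2020) extended the model to items with random states. Their policy builds the initial set greedily for the average task and then runs adaptive greedy on the incoming task. They proved a ratio of $1/2$ for monotone tasks. The hardness inherited from maximum coverage is only $1-1/e$. This leaves two questions: how well does the policy really perform, and can another policy do better?

In their formulation, the initial set depends on neither the task nor the states. The first restriction defines meta-learning, but the second can often be dropped. Consider sensors that are installed before a monitoring request arrives. The operator can test each sensor before placing the next, and this adds no computation at test time. We call this version *closed-loop* and the original version *open-loop*.

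We answer the first question for both versions and the second for the closed-loop version. One might expect a threshold of $1-1/e$, since each stage taken alone is an ordinary adaptive submodular maximization problem. The combination of the two stages turns out to be strictly harder. Our results are as follows.

- Two-phase greedy achieves $\alpha=1-2^{-l/k}e^{-r/k}$ in both versions (Theorem 1). For $l/k=0.2$, $0.5$ and $0.8$, this is about $0.609$, $0.571$ and $0.530$. For all $0<l<k$, an example with deterministic states shows that the analysis is tight up to $1/k$ (Theorem 2).

- In the closed-loop version, beating $\alpha$ by a constant is NP-hard for every fixed rational $l/k\in(0,1)$. For $r=1$, beating $1/2$ by a constant is W[1]-hard (Theorem 3). In these instances every task is adaptive submodular and is also submodular under each realization.

- If the prior depends on the task, a closed-loop policy can try to infer the task from its observations. With $m$ tasks, the optimal ratio is then $1-e^{-(r+l/m)/k}$ (Theorem 4). In particular, no absolute constant is achievable.

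## 2. Related Work

Golovin and Krause (2011) introduced adaptive submodularity and proved that adaptive greedy achieves $1-1/e$, which is optimal by Feige (1998). They also proved polynomial inapproximability for utilities that are not adaptive submodular. Chen and Krause (2013) and Esfandiari et al. (2021) study policies that receive feedback in batches. In our closed-loop problem, feedback is immediate and only the identity of the task is delayed.

With deterministic states, the open-loop and closed-loop versions coincide. For that case, Adibi et al. (2020) obtain $1/2$ with two-phase greedy, $0.53$ with the better of two greedy orders, and $1-1/e-o(1)$ with a random order as $l$ and $r$ grow. The last result shows that random states are essential to Theorem 3(a). Our proof of Theorem 1 builds on their Proposition 1 and on the concatenation argument of Tang and Yuan (2020).

Our lower bounds use several known ideas:

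- Items that look useful until a late item makes them redundant appear in the streaming lower bound of Norouzi-Fard et al. (2018).
- Hiding good items behind a function that usually depends only on cardinality goes back to Nemhauser and Wolsey (1978); see also Vondrák (2013).
- Kapralov et al. (2013) combine computational hardness with irrevocable decisions to show that greedy is optimal for online submodular welfare.
- We control what the states reveal with the secret sharing schemes of Shamir (1979) and Ito et al. (1987).

The difficulty specific to our setting is that an observation may never increase an expected marginal utility. The good items must therefore be revealed to an optimal policy without becoming more attractive.

## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$, and we take $0^0=1$.

### 3.1. Items and States

Let $E$ be a finite set of items. A random realization $\Phi$, drawn from a known prior $p$, assigns a state to each item. Selecting an item reveals its state. A partial realization $\psi$ lists the states of a set $\mathrm{dom}(\psi)$ of items. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. We only consider partial realizations of positive probability.

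### 3.2. Tasks and Adaptive Submodularity

Task $i\in[m]$ has a nonnegative utility $f^i(A,\Phi)$ for $A\subseteq E$. For an item $v$ and $A=\mathrm{dom}(\psi)$, let
$$\Delta_i(v\mid\psi)=\mathbb E\big[f^i(A\cup\{v\},\Phi)-f^i(A,\Phi)\mid\Phi\sim\psi\big],\qquad \bar\Delta=\frac1m\sum_{i\in[m]}\Delta_i .$$
All tasks are *adaptive monotone* and *adaptive submodular*, which means that
$$\Delta_i(v\mid\psi)\ge\Delta_i(v\mid\psi')\ge0\qquad\text{for all } v\in E \text{ and } \psi\subseteq\psi'.$$
The test task $I$ is uniform on $[m]$. Except in Section 7, it is independent of $\Phi$.

### 3.3. Policies

A policy runs for $k=l+r$ rounds and may be randomized. It selects one item per round, and selecting an item again has no effect. A *closed-loop* policy learns $I$ only after round $l$. An *open-loop* policy must, in addition, choose its first $l$ items without using any states.

Let $f_{avg}(\pi)$ be the expected value of $f^I$ on the set selected by $\pi$. The policy $\pi_j$ stops $\pi$ after $j$ rounds. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from scratch on the same realization and task.

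### 3.4. Problem Statement

The goal is to maximize $f_{avg}$ over one of these two classes. The open-loop problem is Problem (2) of Tang and Yuan (2020). We denote the closed-loop optimum by $\mathrm{OPT}$. Unless stated otherwise, $l,r\ge1$, and we set
$$\lambda=l/k,\qquad \rho=r/k,\qquad \gamma=2^{-\lambda}e^{-\rho},\qquad \alpha=1-\gamma .$$
Note that $1/e<\gamma<1/2$.

**Remark 1.** Our hard instances are described succinctly. From the description, one can evaluate $f^i$ and $\Delta_i$ exactly and sample from $p(\cdot\mid\psi)$ in polynomial time. The hardness is therefore not caused by difficult inference.

## 4. Two-phase Greedy Policy

We analyze the open-loop policy $\pi^g$ of Tang and Yuan together with its closed-loop counterpart $\pi^c$. Let $\Psi_b$ be the partial realization observed after $b$ rounds.

- **Initialization Phase.** In round $b\le l$, $\pi^c$ selects an item $v$ maximizing $\bar\Delta(v\mid\Psi_{b-1})$. The policy $\pi^g$ instead maximizes $\mathbb E[\bar\Delta(v\mid\Psi_{b-1})]$, which needs no observations.
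- **Execution Phase.** In round $b>l$, both policies select an item maximizing $\Delta_I(v\mid\Psi_{b-1})$.

Let $\pi$ be either policy, and let $\pi^o$ be optimal in the same class. Define
$$a=f_{avg}(\pi_l),\qquad u_j=f_{avg}(\pi^o)-f_{avg}(\pi_{l+j}).$$
We first bound the progress made in one round of the execution phase.

**Lemma 1.** *For $0\le j<r$, we have $u_j-u_{j+1}\ge h(u_j)$, where $h(x)=\max\{x/k,\ (x-a)/r\}$.*

*Proof:* Put $\mu=u_j-u_{j+1}=\mathbb E[\max_v\Delta_I(v\mid\Psi_{l+j})]$. Adaptive monotonicity gives
$$f_{avg}(\pi^o)\le f_{avg}(\pi^o@\pi_{l+j})=f_{avg}(\pi_{l+j}@\pi^o).$$
Hence $u_j\le\sum_{b=1}^k d_b$, where $d_b$ is the expected gain of round $b$ of $\pi^o$ within $\pi_{l+j}@\pi^o$. The observations preceding that round extend $\Psi_{l+j}$, so $d_b\le\mu$ by adaptive submodularity. Thus $u_j\le k\mu$.

Now let $b\le l$, and let $v_b$ be the item that $\pi^o$ selects in round $b$. The pair $(v_b,\Psi_{b-1})$ is independent of $I$. Therefore
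$$d_b\le\mathbb E[\Delta_I(v_b\mid\Psi_{b-1})]=\mathbb E[\bar\Delta(v_b\mid\Psi_{b-1})].$$
In the closed-loop case, this is at most $\mathbb E[\max_v\bar\Delta(v\mid\Psi_{b-1})]$. In the open-loop case, $v_b$ is independent of $\Psi_{b-1}$, so it is at most $\max_v\mathbb E[\bar\Delta(v\mid\Psi_{b-1})]$. In both cases, $d_b$ is at most the expected gain of round $b$ of $\pi$. It follows that $\sum_{b\le l}d_b\le a$, and so $u_j\le a+r\mu$. $\Box$

**Theorem 1.** *The policies $\pi^g$ and $\pi^c$ achieve ratio $\alpha$ for the open-loop and the closed-loop problem, respectively.*

*Proof:* Normalize $f_{avg}(\pi^o)=1$, so that $u_0=1-a$. We show that $u_r\le\gamma$.

*Case 1: $a\le\lambda\gamma$.* Lemma 1 gives $u_{j+1}-a\le(1-1/r)(u_j-a)$, and $u_0-a=1-2a\ge0$. Put $x=2/e$, so that $1/e=\gamma x^\lambda$. Then
$$u_r\le a+\frac{1-2a}{e}=a(1-x)+\gamma x^\lambda\le\gamma\big(\lambda(1-x)+x^\lambda\big)\le\gamma .$$
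The last step uses $x^\lambda\le1-\lambda+\lambda x$.

*Case 2: $a\ge\lambda/(1+\lambda)$.* Lemma 1 gives $u_{j+1}\le(1-1/k)u_j$, and $u_0\le1/(1+\lambda)$. Since $2^\lambda\le1+\lambda$, we get $u_r\le e^{-\rho}/(1+\lambda)\le\gamma$.

*Case 3: $\gamma<a/\lambda<1-a$.* Suppose that $u_r>\gamma$. On $(0,\infty)$, the function $h$ is positive and increasing. Lemma 1 therefore gives $\int_{u_{j+1}}^{u_j}dx/h(x)\ge1$ for each $j<r$. Summing over $j$,
$$
\begin{aligned}
r&<\int_\gamma^{1-a}\frac{dx}{h(x)}\le\int_\gamma^{a/\lambda}\frac{k\,dx}{x}+\int_{a/\lambda}^{1-a}\frac{r\,dx}{x-a}\\
&=k\ln\frac{a}{\lambda\gamma}+r\ln\frac{\lambda(1-2a)}{\rho a}\\
&=r+k\Big(\lambda\ln\frac{2a}{\lambda}+\rho\ln\frac{1-2a}{\rho}\Big)\le r .
\end{aligned}
$$
The last inequality follows from the concavity of the logarithm. This is a contradiction. $\Box$

## 5. A Tight Example

The utilities of this section are also the basis of our hardness results. Fix an integer $t\ge0$ and a set $Z_0$ of *gold* items. For an integer $b\ge1$, let $q_b=1-1/b$. If a set $B$ has $x$ gold items and $y$ other items, define
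$$G_b(B)=q_b^{\,y+\min\{x,t\}}\Big(1-\frac{(x-t)^+}{b}\Big)^+ .$$
One can read $G_b(B)$ as the fraction of a target that $B$ leaves uncovered. Ordinary items cover the target with overlap. Gold items, after the first $t$, do not overlap each other.

**Lemma 2.** *The function $G_b$ takes values in $[0,1]$ and is nonincreasing and supermodular. If $B$ has $x$ gold items, then*
$$G_b(B)=q_b^{|B|}\ \text{ for }x\le t+1,\qquad G_b(B)\le\frac{b-x+t}{b}\ \text{ for }x\le b. \tag{1}$$

*Proof:* The range and (1) follow from the definition. Nonnegative, nonincreasing, supermodular set functions are closed under products. Indeed, for two such functions $g,g'$ and $B'=B\cup\{v\}$,
$$g(B)g'(B)-g(B')g'(B')=\big(g(B)-g(B')\big)g'(B)+g(B')\big(g'(B)-g'(B')\big),$$
and each factor on the right is nonnegative and nonincreasing in $B$.

Now $G_b$ is the product of $q_b^y$ and a function of $x$. The successive decrements of the latter are $q_b^x/b$ for $x<t$, then $q_b^t/b$ for $b$ steps, and then $0$. Both factors are thus nonnegative, nonincreasing and convex functions of a count. $\Box$

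Take a *common pool* $C$ and *personal pools* $P_1,\dots,P_m$, all disjoint. Task $i$ has a set $Z_i\subseteq C$ of *useful* common items. Define
$$F^i(A)=2k-l\,G_l(A\cap Z_i)-\Big(2r+\big(l-|A\cap(C\setminus Z_i)|\big)^+\Big)\,G_r(A\cap P_i). \tag{2}$$
Useful items cover a target of weight $l$, and personal items cover a target of weight $l+2r$. The remaining common items only cover part of the second target, so they are redundant given a good personal set.

By Lemma 2 and its proof, $F^i$ is monotone and submodular, with $F^i(\emptyset)=0$ and $F^i\le2k$. Every common item has singleton value $1$, whether or not it is useful. Every item of $P_i$ has singleton value $\omega=(l+2r)/r$.

**Lemma 3.** *For integers $b\ge1$ and $y\ge0$, we have $q_b^y\ge e^{-y/b}-1/(2b)$. For integers $y_1,y_2\ge0$ with $y_1+y_2\le r$,*
$$l\,q_l^{y_1}+2r\,q_r^{y_2}\ge2k\gamma-2 .$$

*Proof:* Since $0\le e^{-1/b}-q_b\le1/(2b^2)$ and $xe^{-x}\le1/e$,
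$$e^{-y/b}-q_b^y\le\frac{y\,e^{-(y-1)/b}}{2b^2}\le\frac1{2b}.$$
The weighted AM–GM inequality gives
$$l\,e^{-y_1/l}+r\cdot2e^{-y_2/r}\ge k\,2^{\rho}e^{-(y_1+y_2)/k}\ge k\,2^\rho e^{-\rho}=2k\gamma .$$
Combining the two bounds proves the second claim. $\Box$

**Theorem 2.** *For all $l,r\ge1$, there is an instance with deterministic states on which $\pi^g$ and $\pi^c$, with suitable tie-breaking, have ratio at most $\alpha+1/k$.*

*Proof:* Use the utilities (2) with $t=0$ and $m=2k$. The pool $C$ contains $l$ gold and $r$ ordinary items that are useful for every task. It also contains $l$ items that are useful for no task. Each $P_i$ contains $r$ gold and $r$ ordinary items. Selecting the gold items of $C$ and then those of $P_I$ gives the optimal value $2k$.

In the initialization phase, greedy may select the $l$ items that are useful for no task. Throughout these rounds, every unselected common item has average marginal utility $1$, and every personal item has at most $\omega/m<1$.

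In the execution phase, (1) shows that gold and ordinary items of $Z_I$ are tied as long as no gold item has been selected. The same holds in $P_I$. Greedy may therefore select only ordinary items. By Lemma 3, its value is at most $2k\alpha+2$. $\Box$

## 6. Hardness of the Closed-Loop Problem

We now turn the unfavorable ties of Theorem 2 into ties that no efficient policy can resolve. The sets $Z_0,\dots,Z_m$ become random, and a policy that selects a set cover learns all of them. Each set is also revealed as soon as it could affect a marginal utility. This second rule guarantees adaptive submodularity, but it applies too late to help the policy.

We reduce from the following problem. Given a nonempty universe $X$, a family $K$ of subsets of $X$ and an integer $\kappa\ge1$, distinguish between two cases:

- **Yes:** at most $\kappa$ members of $K$ suffice to cover $X$.
- **No:** every cover of $X$ has more than $c\kappa$ members.

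For every constant $c\ge1$, this problem is NP-hard (Bellare et al. 1993). It is also W[1]-hard with parameter $\kappa$ (Chen and Lin 2019, Karthik et al. 2019).

### 6.1. Construction

Fix $0<\varepsilon\le1/10$ and budgets that satisfy
$$k=c\kappa,\qquad k\ge4/\varepsilon,\qquad \kappa\le\varepsilon l. \tag{3}$$
Let $t=\lfloor\varepsilon\min\{l,r\}\rfloor$. Let $m$ be the smallest power of two with $m\ge k/(\varepsilon(t+1))$.

**Items.** The ground set $E$ is the disjoint union of $K$, $C$ and $P_1,\dots,P_m$, where $|C|=2km^{m+1}$ and $|P_i|=2km$. Each item outside $K$ belongs to $Z_0$ with probability $1/m$. For each $i\in[m]$, each item of $C$ belongs to $Z_i$ with probability $1/m$. All these events are independent. Put $H_0=Z_0$ and $H_i=Z_i\cup P_i$.

**States.** Let $\mathbb F$ be a field of size $2^d$, with $|E|\le d=O(|E|)$. Encode subsets of $E$ as elements of $\mathbb F$, and assign a distinct nonzero point $\xi_v\in\mathbb F$ to each item $v$. Given $Z=(Z_0,\dots,Z_m)$, draw the following objects independently and uniformly, subject to the stated conditions.

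1. For $0\le j\le m$, a polynomial $Q_j$ of degree at most $t$ with $Q_j(0)=Z_j$. Each $v\in H_j$ receives the share $Q_j(\xi_v)$.
2. For $i\in[m]$, a polynomial $R_i$ of degree at most $l-1$ with $R_i(0)=Z_i$. Each $v\in E$ receives the share $R_i(\xi_v)$.
3. A family $(\sigma_x)_{x\in X}$ of vectors in $\mathbb F^{m+1}$ with sum $Z$. Each $v\in K$ receives the shares $\sigma_x$ for all $x\in v$.

The state of an item consists of its shares and its own memberships in $Z_0,\dots,Z_m$.

**Utilities.** Let $w^i(A)=|A\cap C|+\omega|A\cap P_i|$ be the sum of the singleton values of $F^i$. Let $\Gamma=1+t\omega$, so that $\Gamma\le1+2\varepsilon k$. Define
$$f^i(A,\Phi)=\min\{w^i(A),\ F^i(A)+\Gamma\}.$$
Submodularity gives $F^i\le w^i$, and hence
$$F^i\le f^i\le F^i+\Gamma. \tag{4}$$

### 6.2. Analysis

We prove four lemmas before the main theorem. Let $A=\mathrm{dom}(\psi)$. We say that $Z_j$ is *revealed* at $\psi$ if at least one of the following holds:

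- $|A\cap H_j|>t$;
- $j\ge1$ and $|A|\ge l$;
- $A\cap K$ covers $X$.

Otherwise $Z_j$ is *hidden*. Each condition can be checked from $\psi$.

**Lemma 4.** *Every revealed set is determined by $\psi$. Conditioned on $\psi$, the memberships of unselected items in hidden sets are independent and have their prior probabilities.*

*Proof:* A revealed set is recovered by interpolating $Q_j$ or $R_j$, or by summing the $\sigma_x$. If $A$ contains a cover, nothing is hidden, so assume that it does not.

Consider the values $z$ of $Z$ that agree with the revealed sets and with the memberships shown in $\psi$. The likelihood $\Pr[\Phi\sim\psi\mid Z=z]$ has one factor for each polynomial and one for the family $(\sigma_x)$.

- For a revealed set, the factors of its polynomials depend only on that set, which is fixed.
- For a hidden set, at most $t$ values of $Q_j$ and at most $l-1$ values of $R_j$ are observed. These values are jointly uniform for every constant term.
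- The observed $\sigma_x$ form a proper subfamily, so they are jointly uniform for every sum.

The likelihood is therefore the same for all such $z$, and Bayes' rule proves the claim. $\Box$

**Lemma 5.** *Each $f^i$ is monotone and submodular under every realization. It is also adaptive monotone and adaptive submodular.*

*Proof:* Fix a realization. As a minimum of two monotone functions, $f^i$ is monotone. The function $D=w^i-F^i$ is nondecreasing and supermodular. Composing it with a nondecreasing convex function preserves supermodularity. Hence $f^i=w^i-(D-\Gamma)^+$ is submodular; compare Lovász (1983).

We claim that $\psi$ determines both $f^i(A,\Phi)$ and $f^i(B,\Phi)$, where $A=\mathrm{dom}(\psi)$ and $B=A\cup\{v\}$ for any item $v$. The memberships of items in $A$ are known, so only those of $v$ in $Z_0$ and $Z_i$ are in question.

If $Z_0$ is revealed, we know whether $v$ is gold. If it is hidden, then $B$ has at most $t+1$ gold items. By (1), the value of $B$ does not depend on whether $v$ is gold.

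If $Z_i$ is revealed or $v\notin C$, we know whether $v\in Z_i$. Otherwise $v\in C$, $|B|\le l$ and $|A\cap H_i|\le t$. Let $s=|B\cap(C\setminus Z_i)|$, so that $s\le l$. By monotonicity and (2),
$$F^i(B)\ge F^i\big(B\cap(C\setminus Z_i)\big)=s.$$
Since $\omega\ge1$, it follows that
$$w^i(B)-F^i(B)\le|B\cap Z_i|+\omega|B\cap P_i|\le1+t\omega=\Gamma .$$
Thus $f^i(B,\Phi)=w^i(B)$ whether or not $v\in Z_i$. This proves the claim.

Consequently, $\Delta_i(v\mid\psi)$ equals the marginal utility of $v$ under any realization in the support of $p$ that extends $\psi$. Given $\psi\subseteq\psi'$, choose such a realization for $\psi'$. Monotonicity and submodularity under this realization give $\Delta_i(v\mid\psi)\ge\Delta_i(v\mid\psi')\ge0$. $\Box$

These proofs also justify Remark 1. The proof of Lemma 5 computes $\Delta_i$ explicitly. To sample from $p(\cdot\mid\psi)$, first draw $Z$ using Lemma 4. Then draw the polynomials and the $\sigma_x$ uniformly from the solutions of the linear equations imposed by $Z$ and $\psi$.

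**Lemma 6.** *In the Yes case, $\mathrm{OPT}\ge2k(1-3\varepsilon)$.*

*Proof:* Use the first $\kappa$ rounds to select a cover, which reveals $Z$. Next select $l-\kappa$ items from $Z_0\cap Z_1\cap\dots\cap Z_m$. After learning $I$, select $r$ items from $Z_0\cap P_I$.

Each of these two intersections has binomial size with mean $2k$. By Chebyshev's inequality, both have at least $k$ items with probability at least $1-4/k\ge1-\varepsilon$. In that event, (1)–(4) show that the utility is at least
$$2k-(\kappa+t)-(l+2r)\frac tr\ge2k-2\varepsilon l-2\varepsilon k\ge2k(1-2\varepsilon).$$
Utilities are nonnegative, so the lemma follows. $\Box$

**Lemma 7.** *In the No case, $\mathrm{OPT}\le2k(\alpha+4\varepsilon)$.*

*Proof:* Fix any closed-loop policy. Let $S$ be its set after $l$ rounds, and let $A$ be its final set. Since $k=c\kappa$, the policy never selects a cover.

Let $N_0$ count the gold items added in rounds that begin with $Z_0$ hidden. Lemma 4 gives $\mathbb E[N_0]\le k/m$. If $|A\cap Z_0|>t$, then $N_0\ge t+1$. By Markov's inequality,
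$$\Pr\big[|A\cap Z_0|>t\big]\le\frac{k}{m(t+1)}\le\varepsilon. \tag{5}$$

For $i\in[m]$, let $N_i$ count the items of $H_i$ added in those of the first $l$ rounds that begin with $Z_i$ hidden. Lemma 4 gives $\mathbb E[N_i]\le l/m+\mathbb E|S\cap P_i|$. Each of the first $l$ rounds begins with fewer than $l$ selected items, so $|S\cap H_i|>t$ implies $N_i\ge t+1$. Moreover, $(S,Z)$ is independent of $I$, and $\sum_i|S\cap P_i|\le l$. Hence
$$\Pr\big[|S\cap H_I|>t\big]\le\frac1m\sum_{i\in[m]}\frac{\mathbb E[N_i]}{t+1}\le\frac{2l}{m(t+1)}\le2\varepsilon. \tag{6}$$

Suppose that neither event in (5) and (6) occurs. Let $y_1$ and $y_2$ be the numbers of items of $Z_I$ and of $P_I$ in $A\setminus S$. Then $y_1+y_2\le r$, and
$$2k-F^I(A)\ge l\,q_l^{\,t+y_1}+2r\,q_r^{\,t+y_2}\ge(1-\varepsilon)(2k\gamma-2).$$
The first inequality follows from (1) and (2). The second follows from Lemma 3 and from $q_b^t\ge1-t/b\ge1-\varepsilon$ for $b\in\{l,r\}$.

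In all other cases, $F^I(A)\le2k$. Using (4), $\gamma<1/2$ and $k\ge4/\varepsilon$, the value of the policy is at most
$$\Gamma+2k-(1-4\varepsilon)(2k\gamma-2)\le2k\alpha+6\varepsilon k+3\le2k(\alpha+4\varepsilon).\qquad\Box$$

**Theorem 3.** *Fix $\eta>0$ and consider the closed-loop problem.*

*(a) Fix a rational $\lambda\in(0,1)$. On instances with $l=\lambda k$, it is NP-hard to approximate $\mathrm{OPT}$ within ratio $\alpha+\eta$. No polynomial-time policy achieves this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when the number of tasks is bounded by a constant depending on $\lambda$ and $\eta$.*

*(b) On instances with $l=k-1$, no policy with running time $g(k)\cdot\mathrm{poly}(\text{input size})$, for computable $g$, achieves ratio $1/2+\eta$, unless every problem in W[1] has a randomized fixed-parameter algorithm.*

*Proof:* We may assume that $\eta\le1/4$. Set $\varepsilon=\eta/10$.

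For (a), choose a constant integer $c\ge4/(\varepsilon\lambda)$ such that $\lambda c$ is an integer. Set $k=c\kappa$ and $l=\lambda k$, so that (3) holds. We have $m\le2/(\varepsilon^2\min\{\lambda,\rho\})$, so the construction takes polynomial time. Moreover,
$$(\alpha+\eta)(1-3\varepsilon)\ge(\alpha+4\varepsilon)+3\varepsilon .$$
By Lemmas 6 and 7, an $(\alpha+\eta)$-approximation of $\mathrm{OPT}$ separates the Yes and No cases.

Given a polynomial-time policy with this ratio, simulate it on independent samples of $(\Phi,I)$. Utilities lie in $[0,4k]$. Thus $O(\varepsilon^{-2})$ runs estimate its value within $\varepsilon k$ with probability at least $2/3$, which again separates the two cases.

For (b), take $c=\lceil4/\varepsilon\rceil$, $k=c\kappa$ and $l=k-1$. Then (3) holds, and $m$ and $|C|$ depend only on $\kappa$ and $\varepsilon$. The construction is therefore a fixed-parameter reduction. Here $\alpha=1-\frac12(2/e)^{1/k}\le\frac12+\varepsilon$, so
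$$\big(\tfrac12+\eta\big)(1-3\varepsilon)\ge(\alpha+4\varepsilon)+2\varepsilon .$$
The same simulation separates the two cases. $\Box$

**Remark 2.** The policy in Lemma 6 uses feedback during its first $l$ rounds. Theorem 3 therefore makes no claim about the hardness of the open-loop problem. For that problem, Theorems 1 and 2 determine the ratio of $\pi^g$ only.

## 7. Task-Dependent Priors

In the viral marketing experiments of Tang and Yuan (2020), each product has its own propagation probabilities. To cover such settings, let task $i$ have its own prior $p^i$, with respect to which $f^i$ is adaptive monotone and adaptive submodular. We draw $I$ uniformly and then draw $\Phi$ from $p^I$. The marginal $\Delta_i$ is now computed under $p^i$. We also allow $l=k$, in which case no selection is made after the task is announced.

Consider the following closed-loop policy $\pi^s$.

- **Initialization Phase.** In each of the first $l$ rounds, draw $i\in[m]$ uniformly and select an item maximizing $\Delta_i(v\mid\psi)$. If $\psi$ is impossible under $p^i$, select any item.
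- **Execution Phase.** In each remaining round, select an item maximizing $\Delta_I(v\mid\psi)$.

**Theorem 4.** *The policy $\pi^s$ achieves ratio $\beta=1-e^{-\rho-\lambda/m}$. For fixed $m\ge1$, rational $\lambda\in(0,1]$ and $\eta>0$, no polynomial-time policy achieves $\beta+\eta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* Condition on $I=i$, and let $V_i$ be the value of the best adaptive $k$-item policy for task $i$. By the first part of the proof of Lemma 1, a greedy round for task $i$ closes at least a $1/k$ fraction of the expected gap to $V_i$. Any other round has nonnegative expected gain. Each initialization round is greedy for task $i$ with probability $1/m$, independently of the past. The final gap is therefore at most
$$\Big(1-\frac1{mk}\Big)^l\Big(1-\frac1k\Big)^rV_i\le(1-\beta)V_i .$$
Since $\mathrm{OPT}\le\frac1m\sum_iV_i$, the first claim follows.

For the hardness, assume $\eta\le1/4$ and let $\varepsilon\le\eta/10$ be a power of $1/2$. Choose $c$, $k$ and $l$ as in Theorem 3(a), and set $t=\lfloor\varepsilon k\rfloor$. The ground set consists of $K$ and pools $P_1,\dots,P_m$, each of size $2k/\varepsilon^2$. Each pool item is gold independently with probability $\varepsilon^2$.

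The state of a pool item says whether it is gold. Gold items hold shares of $Q_0$, and items of $K$ hold the shares $\sigma_x$, as in Section 6.1. Under $p^i$, the $\sigma_x$ lie in $\mathbb F^2$ and sum to an encoding of $(Z_0,i)$. Define
$$f^i(A,\Phi)=1-G_k(A\cap P_i).$$
At every partial realization, either $Z_0$ is determined or at most $t$ gold items have been selected. By (1), all marginal utilities are determined in both cases. As in Lemma 5, $f^i$ is then adaptive monotone and adaptive submodular under $p^i$. The proof of Lemma 4 applies to $Z_0$ under each $p^i$.

In the Yes case, a policy can select a cover, learn $(Z_0,I)$, and select $k-\kappa$ gold items of $P_I$. Enough gold items exist with probability at least $1-2/k$. By (1) and (3), $\mathrm{OPT}\ge1-3\varepsilon$.

In the No case, every partial realization of at most $k$ items has the same probability under all the priors. The first $l$ selections of any policy are thus independent of $I$, and its final set $A$ satisfies $\mathbb E|A\cap P_I|\le l/m+r$. As in (5), $A$ contains more than $t$ gold items with probability at most $\varepsilon^2k/(t+1)\le\varepsilon$. By (1), Lemma 3 and Jensen's inequality, the value of the policy is at most
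$$\varepsilon+\mathbb E\big[1-q_k^{|A\cap P_I|}\big]\le\varepsilon+\frac1{2k}+1-e^{-(l/m+r)/k}\le\beta+2\varepsilon .$$
Since $(\beta+\eta)(1-3\varepsilon)\ge\beta+7\varepsilon$, simulation separates the two cases as before. $\Box$

## 8. Conclusion

For monotone tasks, the guarantee of two-phase greedy improves from $1/2$ to $1-2^{-l/k}e^{-(k-l)/k}$, and this is tight up to $1/k$. When the first stage may use feedback, the same expression is the approximation threshold of the problem itself. With task-dependent priors, the threshold is $1-e^{-(k-l+l/m)/k}$.

Our hard instances use long, correlated states, and Theorem 3 needs more tasks as $\eta$ decreases. We have not determined the closed-loop threshold for states of bounded size, for a fixed small number of tasks with a common prior, or for non-monotone tasks.

## References

Adibi A, Mokhtari A, Hassani H (2020) Submodular meta-learning. *NeurIPS*. arXiv:2007.05852.

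Bellare M, Goldwasser S, Lund C, Russell A (1993) Efficient probabilistically checkable proofs and applications to approximation. *STOC*.

Chen Y, Krause A (2013) Near-optimal batch mode active learning and adaptive submodular optimization. *ICML*.

Chen Y, Lin B (2019) The constant inapproximability of the parameterized dominating set problem. *SIAM J. Comput.* 48(2).

Esfandiari H, Karbasi A, Mirrokni V (2021) Adaptivity in adaptive submodularity. *COLT*. arXiv:1911.03620.

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *J. Artificial Intelligence Res.* 42. arXiv:1003.3967.

Ito M, Saito A, Nishizeki T (1987) Secret sharing scheme realizing general access structure. *IEEE Globecom*.

Kapralov M, Post I, Vondrák J (2013) Online submodular welfare maximization: Greedy is optimal. *SODA*.

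Karthik CS, Laekhanukit B, Manurangsi P (2019) On the parameterized complexity of approximating dominating set. *J. ACM* 66(5).

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art*.

Nemhauser GL, Wolsey LA (1978) Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3(3).

Norouzi-Fard A, Tarnawski J, Mitrović S, Zandieh A, Mousavifar A, Svensson O (2018) Beyond 1/2-approximation for submodular maximization on massive data streams. *ICML*.

Shamir A (1979) How to share a secret. *Comm. ACM* 22(11).

Tang S, Yuan J (2020) Adaptive submodular meta-learning. arXiv:2012.06070.

Vondrák J (2013) Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42(1).
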